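# A Moment Criterion for Likelihood Cross-Validation of Recursive Density Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The recursive density estimators $f_n^*$ of Wolverton, Wagner and Yamato and $f_n^\dagger$ of Wegman and Davies (scaled to unit mass) are studied when $h_j$ is proportional to $j^{-\gamma}$, $0<\gamma<1$, and the constant of proportionality is chosen by likelihood cross-validation. The kernel is bounded, symmetric and unimodal, with regular tails of the type $\exp(-|u|^\kappa)$ or with compact support ($\kappa=\infty$). For an arbitrary density on the line, strong $L_1$ consistency is shown to hold if and only if $E|X|^p<\infty$, where $1/p=\gamma+1/\kappa$. Recursion therefore removes the known failure of the method under exponential tails. For compactly supported kernels, $\gamma=1/5$, and a class of smooth densities containing the normal and the logistic, the $L_1$ error is $O_P(n^{-2/5+\varepsilon})$, while the cross-validated Parzen estimator attains no polynomial rate.

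Keywords: recursive estimators, likelihood cross-validation, strong consistency, moment condition, extreme observations, rate of convergence.

A.M.S. Classification Nos. 62G07, 62G20, 60F15.

## 1. Introduction

Suppose $X,X_1,X_2,\ldots$ are independent real random variables with density $f$ and distribution function $F$, and write $K_b(u)=b^{-1}K(u/b)$. The estimator $n^{-1}\sum K_h(x-X_j)$ of Rosenblatt (1956) and Parzen (1962) smooths all observations equally. In the estimator

$$f_n^*(x)=\frac1n\sum_{j=1}^nK_{h_j}(x-X_j)$$

of Wolverton and Wagner (1969) and Yamato (1971), and in the estimator

$$f_n^\dagger(x)=\frac1n\sum_{j=1}^n\Big(\frac{h_j}{h_n}\Big)^{1/2}K_{h_j}(x-X_j)$$

of Wegman and Davies (1975), each observation keeps the bandwidth it received on arrival. The wide kernels of the first observations thus remain forever, and Wegman and Davies noted that the bias may suffer. We ask what these wide kernels do when the amount of smoothing is chosen by likelihood.

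Likelihood cross-validation is due to Habbema, Hermans and van den Broek (1974) and Duin (1976). For Parzen's estimator with a compactly supported kernel it is fragile. Schuster and Gregory (1981) showed that under exponential tails an isolated extreme observation keeps the bandwidth away from zero. Chow, Geman and Wu (1983) proved consistency for bounded densities of compact support. Broniatowski, Deheuvels and Devroye (1989) showed, under regularity conditions, that strong consistency is equivalent to strong stability of the sample extremes. Hall (1987) analyzed the interaction between the tails of $K$ and $f$, and recommended thick-tailed kernels. The selection results we know for recursive estimators, such as those of Comte and Marie (2020), concern squared error.

We show that for the recursive estimators a single moment decides consistency. No smoothness, boundedness or entropy condition is placed on $f$. With the Epanechnikov kernel and $h_j\propto j^{-1/5}$, for example, the exact condition is $E|X|^5<\infty$. The last section gives a rate of convergence under additional assumptions.

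The kernel $K$ will be a bounded, symmetric, upper semicontinuous probability density, nonincreasing on $[0,\infty)$ and continuous at $0$. It is assumed to be of one of the following types.

- Type $\kappa=\infty$: $K$ has compact support.
- Type $\kappa\in(0,\infty)$: $K>0$, and $\log[K(u/2)/K(u)]$ lies between two positive multiples of $u^\kappa$ for large $u$.
- Type $\kappa=0$: $K>0$, and $2<\liminf K(u/2)/K(u)\le\limsup K(u/2)/K(u)<\infty$ as $u\to\infty$.

The normal, Laplace and Cauchy kernels have types 2, 1 and 0. Repeated halving of $u$ gives

$$-\log K(u)\le C(1+|u|)^\kappa\quad(0<\kappa<\infty),\qquad -\log K(u)\le C(1+|u|)\quad(\kappa=0).\tag{1}$$

Here and below, $C$ and $c$ are positive constants which may change from line to line.

Fix $0\le\gamma<1$ and $0\le\beta\le1$. At sample size $n$ we index the bandwidths by the last one, $h$, and put

$$h_j=h(n/j)^\gamma,\qquad w_j=\frac{(n/j)^{\beta\gamma}}{Z_n},\qquad Z_n=\sum_{j=1}^n(n/j)^{\beta\gamma},\qquad\theta=(1-\beta)\gamma,$$

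$$f_{n,h}(x)=\sum_{j=1}^nw_jK_{h_j}(x-X_j)=\frac1{Z_nh}\sum_{j=1}^n\Big(\frac jn\Big)^\theta K\Big(\frac{x-X_j}{h_j}\Big).$$

This is the family of Amiri (2009). The choice $\beta=0$ gives $f_n^*$, the choice $\beta=\frac12$ gives $f_n^\dagger/\int f_n^\dagger$, and $\gamma=0$ gives Parzen's estimator. The cross-validated log-likelihood is

$$L_n(h)=\frac1n\sum_{i=1}^n\log g_i(h),\qquad g_i(h)=\sum_{j\ne i}w_jK_{h_j}(X_i-X_j).$$

It is computed from the whole sample, and renormalizing the $g_i$ would only add a constant. For $n\ge2$, $L_n$ is almost surely upper semicontinuous, finite for large $h$, and tends to $-\infty$ at $0$ and $\infty$. Let $\hat h_n$ be any measurable maximizer over $(0,\infty)$.

We shall often use $n\le Z_n\sim n/(1-\beta\gamma)$, together with

$$w_j\le n^{-1}(n/j)^\gamma,\qquad w_j/h_j\le1/(nh),\tag{2}$$

$$hf_{n,h}(x)\ \text{ and }\ hg_i(h)\ \text{ are nondecreasing in } h \text{ and at most } K(0).\tag{3}$$

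We write $\bar f_{n,h}=\sum w_j\,f*K_{h_j}$ for the mean of $f_{n,h}$, $\|\cdot\|$ for the $L_1(dx)$ norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$.

## 2. A Uniform Error Bound and Small Bandwidths

Following the general plan of Chow, Geman and Wu (1983), we treat small and large bandwidths separately. This section assumes nothing about $f$. We begin with an inequality of Burkholder (1973); see Pinelis (1994) for the vector case.

**Lemma 1:** Let $d_j$ be martingale differences in a separable Hilbert space, and let $q\ge2$. Then

$$E\Big|\sum d_j\Big|^q\le C_q\Big\{E\Big(\sum E[\,|d_j|^2\mid\mathcal F_{j-1}]\Big)^{q/2}+\sum E|d_j|^q\Big\}.$$

In particular, $\|\sum d_j\|_q^2\le C\sum\|d_j\|_q^2$. Also, a sum $N$ of independent variables with values in $[0,a]$ satisfies $\|N\|_q\le C(EN+a)$.

**Lemma 2:** With probability one, for all large $n$, all $h\in[n^{-1},n^2]$ and all $R>0$,

$$\|f_{n,h}-f\|\le2\|\bar f_{n,h}-f\|+C\Big(\frac R{nh}\Big)^{1/2}+2P(|X|>R)+n^{-(1-\gamma)/2}\log n.\tag{4}$$

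Hence $\|f_{n,\hat h_n}-f\|\to0$ a.s. if $\hat h_n\to0$ and $n\hat h_n\to\infty$ a.s.

**Proof:** By (2), $\operatorname{var}f_{n,h}(x)\le K(0)\bar f_{n,h}(x)/(nh)$. Since $\|f_{n,h}-f\|=2\int(f-f_{n,h})^+$, Schwarz's inequality on $[-R,R]$ bounds $E\|f_{n,h}-f\|$ by the first three terms of (4).

Changing $X_j$ changes the error by at most $2w_j$, and $\sum w_j^2\le n^{\gamma-1}$. By the bounded differences inequality, used as in Devroye (1991), the error exceeds its mean by half the last term of (4) with probability at most $\exp(-\frac18\log^2n)$. By (3),

$$\|f_{n,h}-f_{n,h'}\|\le2(1-h/h'),\qquad h\le h'.\tag{5}$$

It therefore suffices to apply the Borel–Cantelli lemma on a grid of $O(n\log n)$ bandwidths with successive ratios at most $1+1/n$. This proves (4).

Finally, for $0<\delta<1$,

$$\|\bar f_{n,h}-f\|\le C\delta^{1-\gamma}+\sup_{b\le h\delta^{-\gamma}}\|f*K_b-f\|.$$

Thus the bias tends to zero with $h$, uniformly in $n$. □

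When $h$ is of order $1/n$, the sample near a typical point is approximately Poisson. Let $H\ge0$ be bounded, symmetric, integrable and nonincreasing on $[0,\infty)$, and let $\eta\ge0$. For $h=t/n$ put

$$\Xi_i(t)=\sum_{j\ne i}(j/n)^\eta H\big((X_i-X_j)/h_j\big).$$

Let $S_\lambda$ be the sum of $y^\eta H(u)$ over a Poisson process on $(0,1)\times\mathbb R$ with intensity $\lambda y^{-\gamma}\,dy\,du$. Then

$$Ee^{-sS_\lambda}=e^{-\lambda\Psi(s)},\qquad\Psi(s)=\int_0^1\!\!\int\big(1-e^{-sy^\eta H(u)}\big)\,du\;y^{-\gamma}dy.$$

**Lemma 3:** Let $G=\{x:1/M\le f(x)\le M\}$. With probability one, whenever $t_n\to t\in(0,\infty)$ along a subsequence and $\phi$ is bounded and continuous on $[0,\infty)$,

$$\frac1n\sum_{i:X_i\in G}\phi(\Xi_i(t_n))\to\int_GE\phi(S_{tf(x)})\,f(x)\,dx$$

along that subsequence.

**Proof:** Since $\Xi_i(t)$ is monotone in $t$, the continuity theorem for Laplace transforms reduces the claim to $t_n=t$ and $\phi(z)=e^{-sz}$, with $t>0$ and $s\ge0$ rational. Put $T=\sum_i1_G(X_i)e^{-s\Xi_i(t)}$.

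For almost every $x$ we have $P(|X-x|\le r)=2r(f(x)+e(r))$, where $e$ is bounded and $e(r)\to0$ as $r\to0$. Write

$$1-e^{-aH(u)}=\int_0^{H(0)}1\{H(u)>v\}\,ae^{-av}\,dv.$$

The sets $\{H>v\}$ are centered intervals whose lengths integrate to $\int H$, and $\max_jh_j=tn^{\gamma-1}\to0$. By dominated convergence, uniformly in $j\le n$,

$$q_j(x):=E\big[1-e^{-s(j/n)^\eta H((x-X)/h_j)}\big]=h_j\Big\{f(x)\int\big(1-e^{-s(j/n)^\eta H(u)}\big)du+o(1)\Big\}.$$

Thus $\max_jq_j(x)\to0$ and $\sum_jq_j(x)\to tf(x)\Psi(s)$. It follows that

$$\frac{ET}n=\frac1n\sum_i\int_G\prod_{j\ne i}(1-q_j(x))\,f(x)\,dx\to\int_Ge^{-tf(x)\Psi(s)}f(x)\,dx.$$

Replacing $X_j$ by an independent copy changes $T$ by at most $1+s(N_j+N_j')$, where

$$N_j=\sum_{i\ne j}1_G(X_i)H((X_i-X_j)/h_j)$$

and $N_j'$ has the same law. Given $X_j$, the terms of $N_j$ are independent and bounded, with total mean at most $nMh_j\int H$. Hence $\|N_j\|_q\le C(n/j)^\gamma$. The same bound holds for the $j$th difference of the Doob martingale of $T$, so Lemma 1 gives

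$$\|T-ET\|_q^2\le C\sum_j(n/j)^{2\gamma}\le Cn^{1+\gamma}.$$

Taking $q>2/(1-\gamma)$, we obtain $(T-ET)/n\to0$ a.s. □

**Theorem 1:** For every density $f$, $n\hat h_n\to\infty$ a.s.

**Proof:** If $\kappa=\infty$, choose $r$ so that $K(u)=0$ for $u>r$. Otherwise choose $r$ and $a>1$ so that $K(u/2)\ge2aK(u)$ for $u>r$. Call $X_i$ *isolated at* $h$ if $|X_i-X_j|>rh_j$ for all $j\ne i$. It is then isolated at every smaller $h$.

Apply Lemma 3 with $H=1_{[-r,r]}$ and $\eta=0$, and let $M\to\infty$ through the integers. The proportion of observations isolated at $t/n$ has lower limit at least

$$E\exp\{-2rtf(X)/(1-\gamma)\}.$$

This is positive, and tends to 1 as $t\to0$. If $\kappa=\infty$, it follows that for each $t$ we eventually have $L_n=-\infty$ on $(0,t/n]$, which proves the theorem in that case.

Now let $\kappa<\infty$, and suppose $t_n=n\hat h_n\to t<\infty$ along a subsequence. Put $D_i=\log[g_i(2\hat h_n)/g_i(\hat h_n)]$. Then $\sum D_i\le0$ by maximality, and $D_i\ge-\log2$ by (3). If $t=0$, the isolated observations give $D_i\ge\log a$ for a proportion of indices tending to 1. This is a contradiction.

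If $t>0$, apply Lemma 3 with $H=K$ and $\eta=\theta$, noting that

$$D_i=\log\tfrac12\Xi_i(2t_n)-\log\Xi_i(t_n).$$

We have $ES_\lambda<\infty$. Also $S_\lambda\ge K(U)/2$, where $U$ is the least $|u|$ among Poisson points with $y\ge\frac12$. Since $U$ is exponential, (1) shows that $E|\log S_\lambda|$ is locally bounded for $\lambda\in(0,\infty)$. Now $S_{2\lambda}/2$ is distributed as the average of two independent copies of the nondegenerate variable $S_\lambda$. By strict concavity,

$$J(\lambda):=E\log(S_{2\lambda}/2)-E\log S_\lambda>0.$$

The measures with mass $1/n$ at each pair $(\Xi_i(t_n),\Xi_i(2t_n))$, $X_i\in G$, are tight. Every limit point has the marginals given by Lemma 3, and these are concentrated on $(0,\infty)$ and integrate $|\log|$. Because $D_i\ge-\log2$, Fatou's lemma for weak convergence yields

$$\liminf\frac1n\sum D_i\ge\int_GJ(tf(x))f(x)\,dx-P(X\notin G)\log2.$$

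For large $M$ the right side is positive, again a contradiction. □

## 3. A Moment Criterion for Strong Consistency

In this section we exclude the pair $(\gamma,\kappa)=(0,\infty)$, which is the classical case discussed in the introduction. Define $p$ by

$$\frac1p=\gamma+\frac1\kappa,$$

with $p=0$ when $\kappa=0$. The necessity of our condition rests on a result of Kesten (1971), for which we include a short proof.

**Lemma 4:** If $Y_j>0$ are i.i.d. with infinite mean and partial sums $T_n$, then $\limsup Y_{n+1}/T_n=\infty$ a.s.

**Proof:** Fix $M>0$. The function $\mu(x)=E\min(Y_1,x)$ is concave and unbounded, with right derivative $P(Y_1>x)$. Put

$$I_n=\log\mu\big(MT_n+M\min(Y_{n+1},MT_n)\big)-\log\mu(MT_n)\ge0.$$

Concavity of $\log\mu$ gives $E[I_n\mid\mathcal F_n]\le M\,P(Y_{n+1}>MT_n\mid\mathcal F_n)$. On the event that $Y_{n+1}\le MT_n$ eventually, the conditional Borel–Cantelli lemma therefore gives $\sum I_n<\infty$ a.s. On that event the sum eventually telescopes, so $\mu(MT_n)$ is bounded. Since $T_n\to\infty$, the event is null. □

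For sufficiency we introduce

$$\tilde K(u)=(1-\beta\gamma)\int_0^1y^\theta K(y^\gamma u)\,dy,\qquad\tilde f_h=f*\tilde K_h.$$

The function $\tilde K$ is a bounded symmetric probability density, nonincreasing on $[0,\infty)$, continuous at $0$ and strictly positive. Indeed, for $\gamma>0$ the early observations give $\tilde K(u)\ge c|u|^{-(1+\theta)/\gamma}$ for large $|u|$, even if $K$ has compact support. In particular, $\tilde f_h$ is bounded away from zero on compact sets.

**Lemma 5:** Fix $h>0$, and write $\log^-z=\max(-\log z,0)$.

(a) $\max_{i\le n}|g_i(h)-\tilde f_h(X_i)|\to0$ a.s.

(b) If $\kappa>0$ and $E|X|^p<\infty$, then

$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i:|X_i|>R}\log^-g_i(h)=0\quad\text{a.s.}$$

(c) The negative parts of $\log[\tilde f_b(X)/\tilde f_h(X)]$, $0<b\le h$, are uniformly integrable, and

$$\liminf_{b\to0}E\log\frac{\tilde f_b(X)}{\tilde f_h(X)}\ge\tfrac12\|f-\tilde f_h\|^2.$$

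**Proof:** Divide the indices into $M$ blocks $(k-1)/M<j/n\le k/M$. On the $k$th block, with $u=(x-X_j)/h$ and $0^0=1$,

$$\Big(\frac{k-1}M\Big)^\theta K\Big(\Big(\frac kM\Big)^\gamma u\Big)\le\Big(\frac jn\Big)^\theta K\Big(\Big(\frac jn\Big)^\gamma u\Big)\le\Big(\frac kM\Big)^\theta K\Big(\Big(\frac{k-1}M\Big)^\gamma u\Big).$$

The two bounds have bounded variation in $u$. By the Glivenko–Cantelli theorem, their block averages converge uniformly in $x$. For each $u$, the gaps between the bounds sum over $k$ to at most $2K(0)$. Hence

$$\limsup_n\ \sup_x|f_{n,h}(x)-\tilde f_h(x)|\le2K(0)/(Mh).$$

As $M$ is arbitrary and $|g_i(h)-f_{n,h}(X_i)|\le K(0)/(nh)$, part (a) follows.

For (b), choose $\rho\ge1$ with $P(|X|\le\rho)>\frac12$, and put $y_i=|X_i|+\rho$. Almost surely there is $l_0\ge1$ such that, for every $l\ge l_0$, at least $1+l/4$ indices $j\in(l/2,l]$ have $|X_j|\le\rho$. Keeping only those indices gives

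$$g_i(h)\ge c\,(l/n)^2\,K\big(y_i(l/n)^\gamma/h\big),\qquad l_0\le l\le n.\tag{6}$$

If $\gamma=0$, take $l=n$. Then $\log^-g_i(h)\le Cy_i^\kappa$ by (1), and the strong law applies because $p=\kappa$.

If $\gamma>0$, choose $r\in(0,1/h]$ with $K(r)>0$, and take

$$l=\max\{l_0,\lfloor n(rh/y_i)^{1/\gamma}\rfloor\}.$$

Thus a more remote point is compared with earlier observations. We have $\log(n/l)\le C(1+\log y_i)$, and the argument of $K$ in (6) is at most $\max\{r,\ l_0^\gamma y_i/(hn^\gamma)\}$.

When $\kappa=\infty$, the moment condition gives $\max_{i\le n}y_i=o(n^\gamma)$ a.s. Hence eventually $\log^-g_i(h)\le C(1+\log y_i)$ for all $i$. When $\kappa<\infty$, (1) adds to this bound a term $C(l_0^\gamma y_i/n^\gamma)^\kappa$. The average of the added terms is a multiple of $n^{-\kappa/p}\sum y_i^\kappa$. This tends to zero by the Marcinkiewicz–Zygmund strong law, since $y_1^\kappa$ has a moment of order $p/\kappa<1$. As $E\log y_1<\infty$, part (b) follows.

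For (c), partition the line into intervals $Q$ of length $b$. On $Q$ we have $\tilde f_b\ge\tilde K(1)P(X\in Q)/b$. The total variation of $\tilde f_h$ is at most $2\tilde K(0)/h$. Therefore

$$E\frac{\tilde f_h(X)}{\tilde f_b(X)}\le\frac b{\tilde K(1)}\sum_Q\sup_Q\tilde f_h\le\frac{1+2\tilde K(0)}{\tilde K(1)},$$

which gives the uniform integrability. Since $\tilde f_b(X)\to f(X)$ in probability, Fatou's lemma bounds the lower limit from below by $\int f\log(f/\tilde f_h)$. Pinsker's inequality completes the proof. □

**Theorem 2:** Let $f$ be any density, let $K$ be of type $\kappa$, and let $(\gamma,\kappa)\ne(0,\infty)$.

(a) If $E|X|^p<\infty$, then $\hat h_n\to0$ and $\|f_{n,\hat h_n}-f\|\to0$ a.s.

(b) If $E|X|^p=\infty$, then $\limsup\hat h_n=\infty$ and $\limsup\|f_{n,\hat h_n}-f\|=2$ a.s.

**Proof:** For (a), by Lemma 2 and Theorem 1 it is enough to prove $\hat h_n\to0$. We first show that almost surely, for all rational $0<b<h$,

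$$\liminf\{L_n(b)-L_n(h)\}\ge E\log[\tilde f_b(X)/\tilde f_h(X)].\tag{7}$$

By Lemma 5(a) and the strong law, the contribution of the indices with $|X_i|\le R$ converges to the corresponding truncated expectation. The negative contribution of the other indices vanishes as $n$, and then $R$, tends to infinity. For $\kappa>0$ this follows from Lemma 5(b) and $g_i(h)\le K(0)/h$. For $\kappa=0$ it holds because $K(u/2)/K(u)$, and hence $g_i(h)/g_i(b)$, is bounded. This proves (7).

Suppose $\hat h_n\to h_*\in(0,\infty)$ along a subsequence. For rational $h>h_*$ and $b<h$, (3) eventually gives

$$L_n(b)\le L_n(\hat h_n)\le L_n(h)+\log(h/\hat h_n).$$

By (7) and Lemma 5(c), $\frac12\|f-\tilde f_h\|^2\le\log(h/h_*)$. Letting $h\downarrow h_*$, we find $f=f*\tilde K_{h_*}$ a.e. This is impossible, since the characteristic function of $f$ is nonzero near the origin, while that of $\tilde K$ has modulus less than 1 except at the origin.

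Suppose next that $\hat h_n\to\infty$ along a subsequence. If $\kappa>0$, then $L_n(\hat h_n)\le\log(K(0)/\hat h_n)\to-\infty$, whereas $\liminf L_n(1)>-\infty$ by Lemma 5(a) and (b). If $\kappa=0$, then for each integer $M$, uniformly in $i$ and $h\ge M$,

$$M\tilde f_M(X_i)-o(1)\le hg_i(h)\le\tilde K(0)+o(1).$$

As $M\to\infty$, $M\tilde f_M\to\tilde K(0)$ uniformly on $[-R,R]$. Hence $g_i(\hat h_n/2)/g_i(\hat h_n)\to2$ uniformly over the indices with $|X_i|\le R$, and the remaining ratios are bounded away from zero. Letting $R\to\infty$ gives $\liminf\{L_n(\hat h_n/2)-L_n(\hat h_n)\}\ge\log2$. In both cases maximality is contradicted, and (a) is proved.

For (b), we must have $p>0$. Apply Lemma 4 to $|X_j|^p$, whose averages tend to infinity. Along a random subsequence,

$$|X_n|\ge2\max_{j<n}|X_j|\qquad\text{and}\qquad|X_n|/n^{1/p}\to\infty.$$

Fix $M$. For $h\le M$ and $j<n$,

$$|X_n-X_j|/h_j\ge u_n:=|X_n|/(2Mn^\gamma),\qquad u_n/n^{1/\kappa}\to\infty.$$

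If $\kappa=\infty$, then eventually $g_n(h)=0$ for all $h\le M$. If $\kappa<\infty$, then $g_n(2h)\ge\frac12\exp(cu_n^\kappa)g_n(h)$. With (3), this eventually gives

$$L_n(2h)-L_n(h)\ge cu_n^\kappa/n-\log2>0\qquad\text{for all }h\le M.$$

Thus $\hat h_n\to\infty$ along the subsequence, and there

$$\|f_{n,\hat h_n}-f\|\ge2-2\int\min\{f,K(0)/\hat h_n\}\to2.\qquad\square$$

The criterion does not involve $\beta$, so it is the same for $f_n^*$ and the normalized $f_n^\dagger$. For the normal kernel, $p=2/(1+2\gamma)$. Parzen's estimator then needs exactly a finite variance, and the choice $\gamma=1/5$ needs a moment of order $10/7$. With this kernel, Cauchy data give strong consistency exactly when $\gamma>\frac12$. For the Cauchy kernel, which appears in the closing example of Wegman and Davies, the condition is vacuous.

## 4. A Rate of Convergence

Let $K$ now be supported in $[-r,r]$, and put $\Delta(f,g)=\int(f-g)^2/(f+g)$. This is convex in $g$, and $\|f-g\|^2\le2\Delta(f,g)$ for densities. We assume

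$$E|X|^k<\infty\ \text{ for all }k,\qquad f(x)\le C(1+|x|)^C(1-F(x))\ \text{ for all }x,\qquad\Delta(f,f*K_b)\le Cb^4\ \text{ for all }b>0.\tag{8}$$

By Taylor's formula, the last condition holds if $f\in C^2$ is positive and $\int\sup_{|u|\le1}f''(x+u)^2/f(x)\,dx<\infty$. Thus (8) covers the logistic density and all finite normal mixtures.

For the next lemma take $\gamma=1/5$, fix a small $\varepsilon>0$, and put

$$R=n^\varepsilon,\qquad\tau=n^{-4/5},\qquad\mathcal H=[n^{-1/5-\varepsilon},n^2].$$

Then $w_j\le\tau$, and $1/(nh)\le R\tau$ on $\mathcal H$. Also $P(|X|>R)=O(n^{-k})$ for every $k$. For $h\in\mathcal H$ write $\bar f=\bar f_{n,h}$, $\Delta_h=\Delta(f,\bar f)$ and $I=1_{[-R,R]}$, and define

$$m=\frac{f+\bar f}2+\tau,\qquad\chi=I\,\frac{\bar f-f}{2m},$$

$$A_h=\frac1n\sum_iI(X_i)\frac{g_i(h)-\bar f(X_i)}{m(X_i)},\qquad B_h=\frac1n\sum_i\chi(X_i).$$

We have $f\le2m$ and $\bar f\le2m$, and

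$$\int I\frac{(m-f)^2}m\le\Delta_h+4R\tau,\qquad\int I\frac{(m-\bar f)^2}m\le\Delta_h+4R\tau.\tag{9}$$

**Lemma 6:** For every $k$ and every $h\in\mathcal H$, with probability $1-O(n^{-k})$,

$$|A_h|+|B_h+\Delta_h/2|\le\Delta_h/4+CR^3\tau.$$

The constants do not depend on $h$.

**Proof:** Let $q\ge\max(2,1/\varepsilon)$. It suffices to bound the $L_q$ norm of the left side by $C(\sqrt{\tau\Delta_h}+R^2\tau)$. Indeed, $R$ times this bound is exceeded with probability at most $R^{-q}$, and $CR\sqrt{\tau\Delta_h}\le\Delta_h/4+C^2R^2\tau$.

Put $\chi_0=(\bar f-f)/(f+\bar f)$. Then $\int f\chi_0=-\Delta_h/2$, and $|\chi-\chi_0|\le\tau/m$ on $[-R,R]$. Hence $EB_h=-\Delta_h/2+O(R\tau)$. Since $|\chi|\le1$ and $E\chi(X)^2\le\Delta_h$, Lemma 1 gives $\|B_h-EB_h\|_q\le C(\sqrt{\Delta_h/n}+1/n)$.

For $A_h$, write

$$g_i(h)-\bar f(X_i)=\sum_{j\ne i}w_j\{K_{h_j}(X_i-X_j)-f*K_{h_j}(X_i)\}-w_i\,f*K_{h_i}(X_i).$$

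The last terms, divided by $m(X_i)$, are independent, lie in $[0,2]$, and have total mean at most 2. They contribute $O(1/n)$ to $\|A_h\|_q$. The pairs $i<j$ contribute the martingale sum

$$V=\sum_jw_j\Big\{T_j(X_j)-\int T_jf\Big\},\qquad T_j(z)=\sum_{i<j}\phi_j(X_i,z),\qquad\phi_j(x,z)=\frac{I(x)K_{h_j}(x-z)}{n\,m(x)}.$$

The pairs $i>j$ are treated identically, with the order reversed.

We have $0\le\phi_j\le CR$ and $ET_j=\frac{j-1}nK_{h_j}*\psi$, where $\psi=If/m\le2$. Thus $\|T_j(z)\|_q\le CR$ for all $z$, and every difference in $V$ has $L_q$ norm at most $CR\tau$. Centering $T_j$ at the constant $(j-1)/n$, we bound the sum of the conditional variances by $2\tau(W_1+W_2)$, where

$$W_1=\sum_jw_j\int(K_{h_j}*\psi-1)^2f,\qquad W_2=\sum_jw_j\int(T_j-ET_j)^2f.$$

By Jensen's inequality, $W_1\le\int(\psi-1)^2\bar f$. Use (9) on $[-R,R]$, and use $\bar f\le3f+(f-\bar f)^2/(f+\bar f)$ outside it. This gives $W_1\le C(\Delta_h+R\tau)$.

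Next, consider the Hilbert space with norm $|a|^2=\sum_jw_j\int a_j^2f$. In it, $W_2=|\sum_i(v_i-Ev_i)|^2$, where the vectors $v_i=(1\{i<j\}\phi_j(X_i,\cdot))_j$ are independent and

$$|v_i|^2\le\frac{K(0)I(X_i)\bar f(X_i)}{n^2h\,m(X_i)^2}\le\frac{2K(0)I(X_i)}{n^2h\,m(X_i)}.$$

Hence $|v_i|^2\le CR/n$ and $\sum E|v_i|^2\le CR^2\tau$. Lemma 1 gives $\|W_2\|_{q/2}\le CR^2\tau$. A second application of Lemma 1 gives

$$\|V\|_q\le C\big(\sqrt{\tau\Delta_h}+R\tau+n^{1/q}R\tau\big),$$

which is the required bound. □

**Theorem 3:** Let $K$ have compact support and let $f$ satisfy (8). Then, for every $\delta>0$:

(a) If $\gamma=1/5$, then $\|f_{n,\hat h_n}-f\|=O_P(n^{-2/5+\delta})$.

(b) If $\gamma=0$, then $n^\delta\|f_{n,\hat h_n}-f\|\to\infty$ in probability.

**Proof:** Let $s_n$ be the distance between the two largest observations. Given that the second largest equals $x$, for $0<s\le1$,

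$$P(s_n\le s\mid x)=\frac{F(x+s)-F(x)}{1-F(x)}\le Cs(2+|x|)^C.$$

Since all moments are finite, $n^\varepsilon s_n\to\infty$ in probability. Finiteness of $L_n(\hat h_n)$ requires

$$r\,n^\gamma\hat h_n\ge s_n.\tag{10}$$

Thus $\hat h_n\ge n^{-\gamma-\varepsilon}$ with probability tending to one.

To prove (a), we work on the event $\max_i|X_i|\le R$, whose probability tends to one. Put $L^0=n^{-1}\sum\log f(X_i)$. At $X_i$,

$$\log\frac{g_i}f\le\log\frac mf+\frac{g_i}m-1\le\log\frac mf+\frac{g_i-\bar f}m+\chi.$$

Now $E\prod_i(Im/f)(X_i)\le(1+2R\tau)^n$. So on our event the average of $\log(m/f)(X_i)$ exceeds $3R\tau$ with probability at most $e^{-nR\tau}$. Take a grid of $O(n\log n)$ points in $\mathcal H$, including its endpoints, with successive ratios at most $1+1/n$. By Lemma 6, with probability tending to one,

$$L_n(h)-L^0\le-\Delta_h/4+CR^3\tau\qquad\text{at every grid point.}\tag{11}$$

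We next bound the likelihood from below at $h=h^\circ:=R^2n^{-1/5}$. By convexity, (2) and (8),

$$\Delta_{h^\circ}\le C\sum w_jh_j^4\le CR^8\tau\log n.$$

The first two bandwidths exceed $R^2/2$. For large $n$ their kernels alone give $g_i(h^\circ)\ge c/(nR^2)$ for every $i$. By (3) and (8), $m\le n^C$ on $[-R,R]$, so $z_i=g_i(h^\circ)/m(X_i)\ge n^{-C}$. In that range, $\log z\ge z-1-C(z-1)^2\log n$. Also $\log(m/f)\ge1-f/m$. Adding these inequalities gives

$$L_n(h^\circ)-L^0\ge A_{h^\circ}+2B_{h^\circ}-\frac{C\log n}n\sum_iI(X_i)(z_i-1)^2.$$

Given $X_i=x$, both the variance of $g_i(h^\circ)$ and the square of the omitted term $w_i\,f*K_{h_i}(x)$ are at most $K(0)\bar f(x)/(nh^\circ)$. With (9), this yields $E[I(X_i)(z_i-1)^2]\le C(\Delta_{h^\circ}+R^2\tau)$. By Markov's inequality and Lemma 6, with probability tending to one,

$$L_n(h^\circ)-L^0\ge-R^9\tau.\tag{12}$$

Furthermore, $K(0)/\hat h_n\ge\exp L_n(h^\circ)\ge c/(nR^2)$. Together with (10), this puts $\hat h_n$ in $\mathcal H$ with probability tending to one. Let $h'$ be the least grid point with $h'\ge\hat h_n$. By (3), $L_n(h')\ge L_n(h^\circ)-1/n$. Hence (11) and (12) give $\Delta_{h'}\le CR^9\tau$. Since (5) also holds for the means,

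$$\|\bar f_{n,\hat h_n}-f\|\le C(R^9\tau)^{1/2}.$$

Now (4) gives $\|f_{n,\hat h_n}-f\|=O_P(n^{-2/5+5\varepsilon})$. As $\varepsilon$ is arbitrary, (a) follows.

For (b), let $\varphi$, $\varphi_K$ and $\varphi_n$ be the characteristic functions of $f$, $K$ and the empirical distribution. Fix $\xi\ne0$ with $\varphi(\xi)\ne0$. Since $1-|\varphi_K(t)|\ge c\min(t^2,1)$,

$$\|f_{n,\hat h_n}-f\|\ge|\varphi(\xi)-\varphi_K(\hat h_n\xi)\varphi_n(\xi)|\ge c\min(\hat h_n^2,1)-O_P(n^{-1/2}).\tag{13}$$

With probability tending to one, $\hat h_n\ge n^{-\varepsilon}$. Taking $\varepsilon<\min(\delta/2,1/4)$ proves (b). □

As an illustration, take logistic data and the Epanechnikov kernel. Here $f\le1-F$, so $P(s_n\le s)\le s$. By (10) and (13), the cross-validated Parzen estimator is not even weakly consistent. For $f_n^*$ and the normalized $f_n^\dagger$ with $h_j\propto j^{-1/5}$, the spacing in (10) bounds only the first bandwidth from below. Both estimators are then strongly consistent, with error $O_P(n^{-2/5+\delta})$ for every $\delta>0$.
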